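# The Price of a Global Parameter Server: When One Server Is Exactly Optimal for Geo-Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

HALoS trains across distant regions by giving each region a local parameter server (LPS) and passing all inter-region traffic through one global parameter server (GPS). We ask how much speed this architecture gives up. For smooth strongly convex problems with heterogeneous data, we compare the best wall-clock convergence exponent attainable through a GPS with that of any randomized protocol that uses every link. We give a combinatorial condition that is necessary and sufficient for the two exponents to be equal. It implies that one GPS is exactly optimal for all problem parameters if and only if the latencies form a tree metric. The worst-case slowdown is exactly $\sqrt2$ for four regions and $\Theta(\log M)$ for $M$ regions. Adding tiers to the hierarchy never improves the exponent, and using $k$ global servers improves it by at most a factor $O(\log k)$, which is tight.

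## 1 Introduction

When a model is trained in several datacenters, communication inside a region is cheap and communication between regions is slow. HALoS (Kim et al., 2025) responds with two tiers. Each LPS keeps working while its messages are in transit, and a GPS combines the regional updates as they arrive.

This design leaves links unused. The main network simulated by Kim et al. has four regions and six inter-region links. With the GPS in the first region, only three links carry traffic. Their convergence theorem bounds the error of one update rule, so it does not say whether a different rule, another tier, or the unused links could do better.

We study the architecture itself: **on which networks is a single GPS as fast as any possible protocol, and how much does it lose on the others?** Bounds that hold up to constant factors cannot answer the first part.

**Our Approach.** We let regions compute as much as they like and charge only for latency. A GPS at latencies $r_1,\dots,r_M$ from the regions can then reduce the error with the exponent $\rho$ that solves
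$$\sum_j L_j\sinh^2(\rho r_j)=\mu,$$
where $L_j$ is the smoothness of region $j$ and $\mu$ is the strong convexity. The central step is a rigidity argument. If the GPS cannot be beaten, the hardest instances must assign a unit vector to each region. These vectors must balance, and two regions with a route faster than the GPS must receive the same vector.

We obtain the following results.

- We find the best exponent of any hierarchy of servers, and show that a single GPS attains it (Theorem 4.4).
- We determine exactly when that GPS is optimal among all protocols (Theorem 4.5). This holds for all parameters precisely on tree metrics (Theorem 4.6).
- We determine the worst-case loss exactly for up to four regions, and up to constants in general (Theorem 4.7).

## 2 Related Work

**Centralized and Decentralized Optimization.** Arjevani and Shamir (2015) proved communication lower bounds that allow unlimited local work. Scaman et al. (2017) showed that a master node is optimal up to constants when only the global condition number is constrained. Under local constraints, they gave a gossip method that is order-optimal for the worst graph with a given spectral gap. Even et al. (2021) treat unequal delays through a weighted Laplacian. Tyurin and Richtárik (2024) aggregate stochastic gradients at a pivot along spanning trees.

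The logarithmic diameter of expanders is a known source of separations (Kovalev et al., 2026; Yarmoshik and Klimenko, 2026), and our $\Omega(\log M)$ example uses the same idea. To our knowledge, earlier work neither characterizes exact optimality of a server nor determines its worst-case loss.

**Splitting and Unequal Delays.** Our algorithm is a Peaceman–Rachford method, like the synchronous FedSplit of Pathak and Wainwright (2020). Its analysis uses a contraction bound of Giselsson and Boyd (2017). It also counts the energy stored in links, an idea from teleoperation (Anderson and Spong, 1989) that Hatanaka et al. (2018) applied to optimization. Zhang and Jaillet (2025) obtain upper bounds that depend on averages of update periods and their squares.

**Tools for Bounding Rates.** Our auxiliary Lemma A.1 combines chain constructions and random rotations (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016) with the control-theoretic view of algorithm design (Lessard et al., 2016; Ozaslan et al., 2025; Miller et al., 2026). Our server placements form the polyhedron that underlies the tight span of a metric (Dress, 1984).

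## 3 Motivation

There are $M\ge2$ regions. Region $j$ holds a convex $L_j$-smooth function $f_j$ on $\mathbb R^n$, and the regions seek the minimizer $x^*$ of
$$F(x)=\sum_{j=1}^M f_j(x)+\frac\mu2\|x\|^2 .$$
The fastest route between regions $j$ and $l$ takes time $d_{jl}$. A *placement* of the GPS is a vector $r\ge0$ of one-way latencies such that
$$r_j+r_l\ge d_{jl}\qquad(j\ne l).$$
Thus the GPS may sit anywhere, provided it creates no faster route than already exists.

Consider four equally smooth regions joined by unit links, either in a path or in a ring. A central GPS has $r=(\frac32,\frac12,\frac12,\frac32)$ on the path and $r=(1,1,1,1)$ on the ring. In both cases it preserves the diameter and doubles the latency between some neighbors. Yet we will see that it loses nothing on the path, and loses a factor approaching $\sqrt2$ on the ring.

## 4 The Price of a Global Parameter Server

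For a placement $r$, define $\rho(r)>0$, the shares $\mu_j$ and the weights $\gamma_j$ by
$$\mu_j=L_j\sinh^2(\rho(r)r_j),\qquad \sum_j\mu_j=\mu,\qquad \gamma_j=\tfrac12L_j\sinh(2\rho(r)r_j).\tag{1}$$
Let $\Gamma=\sum_j\gamma_j$.

### 4.1 Algorithm

Assume that all $r_j>0$; a zero latency can be padded by an arbitrarily small amount. Let $p\ge1$ be the number of messages in flight on each link. Set $h_j=2r_j/p$ and $\rho=\frac{p}{p+1}\rho(r)$.

> **Algorithm 1.**
>
> *Start.* LPS $j$ sets $b_{j,0}=\dots=b_{j,p}=-\nabla f_j(0)/\gamma_j$ and sends this vector. When all have arrived, the GPS starts its clock with $\Theta=\sum_j\gamma_jb_{j,0}/\Gamma$.
>
> *GPS.* Maintain $J(t)=\int_0^te^{2\rho s}\Theta(s)\,ds$. For each $j$, at times $kh_j$ with $k\ge1$:
>
> 1. If $k>p$, receive $\Delta$ from LPS $j$ and set $\Theta\leftarrow\Theta+\gamma_j\Delta/\Gamma$.
> 2. Send $J(kh_j)$ to LPS $j$.
>
> *LPS $j$, on receiving $J((k+1)h_j)$:*
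>
> 3. Set $\bar\Theta=\big(J((k+1)h_j)-J(kh_j)\big)\big/\int_{kh_j}^{(k+1)h_j}e^{2\rho s}ds$.
> 4. Merge: $a=2\bar\Theta-b_{j,k}$.
> 5. Solve locally: $\theta=\arg\min_x f_j(x)+\frac{\mu_j}2\|x\|^2+\frac{\gamma_j}2\|x-a\|^2$.
> 6. Set $b_{j,k+p+1}=2\theta-a$ and send $\Delta=b_{j,k+p+1}-b_{j,k+p}$.
>
> *Output.* The average of $\Theta$ over the last $2\min_jr_j$ time units.

**Comparison with HALoS.** The GPS has the same receive–update–reply loop as in HALoS, and $p=1$ gives the same limit of one message in flight. The update rule differs. The GPS weights regions by $\gamma_j$ and uses no momentum, and step 4 is a merge with weight $\alpha=2$.

### 4.2 Convergence Analysis

All proofs are in the appendices.

**Assumption 4.1 (Objectives).** Each $f_j$ is convex and $L_j$-smooth, with $L_j>0$, and $\mu>0$. No similarity between regions is assumed.

**Assumption 4.2 (Latencies).** The latencies $d$ form a metric. The values of $d$, $L_j$ and $\mu$ are known.

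**Assumption 4.3 (Protocols).** A protocol with deadline $T$ has a finite list of queries $(j,t)$ with nondecreasing times in $[0,T]$. The list may be arbitrarily long and may repeat entries, but it does not depend on the dimension $n$. Query $(j,t)$ returns the value and gradient of $f_j$ at a point. That point is any measurable function of a shared random seed and the answers to earlier queries $(l,s)$ with $s+d_{lj}\le t$. Region 1 produces the output $\hat x$ at time $T$ under the same rule.

Let $e(T)$ be the infimum over protocols of the supremum of $\mathbb E\|\hat x-x^*\|$ over all dimensions and all instances with $\|x^*\|\le1$. Define
$$\rho^*(d)=\lim_{T\to\infty}-\frac1T\log e(T),\qquad \rho_G(d)=\max_{\text{placements }r}\rho(r).$$
The limit exists (Appendix A), and the optimal placement is unique (Appendix B). We call $\rho^*/\rho_G$ the *price* of the GPS. It is the factor by which the GPS lengthens the time to reach high accuracy.

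A *hierarchy* is a weighted tree whose vertices include the regions, with path lengths $d'_{jl}\ge d_{jl}$. Its other vertices are servers. Its exponent is $\rho^*(d')$, so every node may run an arbitrary algorithm.

**Theorem 4.4 (Best hierarchy).**

(a) At time $T$, Algorithm 1 has error at most $C\exp\!\big(-\frac p{p+1}\rho(r)T\big)\|x^*\|$, where $C$ depends only on $(L_j)$, $\mu$, $r$ and $p$.

(b) The largest exponent of any hierarchy is $\rho_G(d)$, and a star attains it.

Now let $r$ be the optimal placement. Call a pair $\{j,l\}$ a *shortcut* if $d_{jl}<r_j+r_l$. The shortcuts are the edges of a graph on the regions.

**Theorem 4.5 (Exact optimality).** We have $\rho_G=\rho^*$ if and only if every connected component $\mathcal C$ of the shortcut graph satisfies
$$\sum_{j\in\mathcal C}\gamma_j\le\frac\Gamma2 .$$

**Theorem 4.6 (Tree metrics).** We have $\rho_G(d)=\rho^*(d)$ for all $(L_j)$ and $\mu$ if and only if $d$ embeds isometrically in a weighted tree.

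We say that $d$ is *routed through $k$ servers* if it extends to a metric space containing a set $Z$ of $k$ points with $d_{jl}=\min_{z\in Z}(d_{jz}+d_{zl})$ for $j\neq l$. Servers may coincide with regions, so every network is routed through $M$ servers.

**Theorem 4.7 (Worst-case price).** Let $\Pi(M)$ be the supremum of the price over all $M$-region networks and all parameters.

(a) $\Pi(2)=\Pi(3)=1$ and $\Pi(4)=\sqrt2$.

(b) If $d$ is routed through $k\ge2$ servers, the price is $O(\log k)$ for any number of regions.

(c) $\Pi(M)=\Theta(\log M)$. In particular, (b) is tight.

**Influence of slow regions.** As $\mu\to0$, equation (1) gives $1/\rho(r)\sim(\sum_jL_jr_j^2/\mu)^{1/2}$. The pace is therefore set by a quadratic mean of the latencies. The weights become proportional to $L_jr_j$, so each message from a distant region counts for more.

**Influence of placement and pipelining.** The optimal placement may not correspond to an available site. Hosting the GPS in the region $l$ with the smallest $r_l$ costs at most a factor of two, because $d_{lj}\le2r_j$. By Theorem 4.4(a), keeping only one message in flight also costs at most a factor of two.

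## 5 Case Studies

**Path and ring.** The path in Section 3 is a tree, so its price is 1. On the ring, all four links are shortcuts and the shortcut graph is connected. The price therefore exceeds 1 for every $\mu$, and Appendix E shows that it tends to $\sqrt2$ as $\mu\to0$.

**A threshold in the data.** Attach each region to the ring by a unit access link, so that neighbors are at distance 3 and opposite regions at distance 4. Take smoothness constants $(\ell,1,1,1)$ and let $\mu\to0$.

- For $3<\ell<7$, the optimal placement tends to $(1,2,3,2)$, with weights proportional to $(\ell,2,3,2)$. Regions 2, 3 and 4 are joined by shortcuts and hold more than half the weight. The GPS is strictly suboptimal.
- For $\ell>7$, the GPS moves onto the access link of region 1. That region has no shortcuts and holds exactly half the weight. The GPS is exactly optimal, although the network is not a tree.

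**Geographic latencies.** If latency is proportional to great-circle distance, the price is bounded by an absolute constant for any number of regions (Appendix E).

## 6 Conclusion

A single GPS is exactly optimal when no group of regions joined by shortcuts holds a majority of the weight. Otherwise it is strictly slower, by at most $\sqrt2$ for four regions and by a logarithmic factor in general.

These results concern strongly convex objectives, exact gradients, fixed symmetric latencies and high dimension. They do not cover bandwidth limits or non-convex training. The exact value of $\Pi(M)$ for $M\ge5$ is left open.

## A An Auxiliary Test for the Exponent

**Local solves.** Our protocols solve finitely many local subproblems before any deadline. Each has a condition number independent of $n$ and a solution of norm $O(\|x^*\|)$. Gradient descent from 0 therefore solves it to error $\eta\|x^*\|$ with a number of queries independent of $n$. All updates are Lipschitz, so for fixed $T$ the output changes by $O(\eta)\|x^*\|$. Since $\eta$ is arbitrary, we treat local solves as exact.

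Suppose that $d$ is integer-valued, and let $D=\max d_{jl}$. A *kernel* is a real symmetric matrix function $P(\omega)$ such that:

- $P_{jl}$ is a polynomial in $\cos\omega$ of degree at most $d_{jl}$;
- $P_{jj}=L_j$;
- $P(\omega)\succeq0$ for all real $\omega$.

Kernels form a compact set. Define
$$\Lambda(\rho)=\max_P\big(-\lambda_{\min}P(i\rho)\big).$$
Write $P(\omega)=\sum_sP[s]e^{is\omega}$. By positivity, there are vectors $w_{j,t}$, $t\in\mathbb Z$, in a real Hilbert space with
$$\langle w_{j,t},w_{l,s}\rangle=P_{jl}[t-s].\tag{2}$$
This inner product vanishes when $|t-s|>d_{jl}$.

**Lemma A.1.** Let $\rho>0$. If $\Lambda(\rho)\le\mu$, then $e(T)=O(e^{-\rho T})$. If $\Lambda(\rho)\ge\mu$, then $e(T)=\Omega(e^{-\rho T})$.

*Proof of the upper bound.* Let $q=e^{-\rho}$, $y_0=\cosh\rho$ and $A=\mathbf 1\mathbf 1^\top/\mu+\operatorname{diag}(1/L_j)$. Consider the space of symmetric matrix polynomials $Q(y)$ with $\deg Q_{jl}\le d_{jl}$.

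Suppose that $Q\succeq0$ on $[-1,1]$ and its diagonal is positive. Then $Q(\cos\omega)=SP(\omega)S$ for a kernel $P$, where $S=\operatorname{diag}\sqrt{Q_{jj}/L_j}$. The hypothesis gives $\mathbf 1^\top Q(y_0)\mathbf 1\ge-\mu\sum_jQ_{jj}/L_j$, that is, $\operatorname{tr}(AQ(y_0))\ge0$. By continuity this also holds when some diagonal entries vanish.

The functionals $Q\mapsto v^\top Q(y)v$ with $\|v\|=1$ and $|y|\le1$ form a compact set, and each takes the value 1 at $Q=I$. They therefore generate a closed convex cone. By separation, there are finitely many $v_k\in\mathbb R^M$ and $\omega_k\in\mathbb R$ with
$$\operatorname{tr}(AQ(y_0))=\sum_kv_k^\top Q(\cos\omega_k)v_k\quad\text{for all }Q.\tag{3}$$
Set $\lambda_k=qe^{i\omega_k}$ and
$$c_k=\frac{|1-\lambda_k|^2}{1-q^2}=\frac{2q(y_0-\cos\omega_k)}{1-q^2},$$
$$W_0=\sum_kc_kv_kv_k^\top,\qquad W_s=2q^s\sum_kc_k\cos(s\omega_k)v_kv_k^\top\quad(s\ge1).$$
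Summing the geometric series and applying (3) to constants gives $\sum_sW_s=\sum_kv_kv_k^\top=A$.

Next apply (3) to the matrix whose only nonzero entries, at $(j,l)$ and $(l,j)$, are $(y_0-y)T_s(y)$, where $T_s$ is the Chebyshev polynomial. This gives $(W_s)_{jl}=0$ for $s<d_{jl}$. In particular $W_0$ is diagonal. Its entries $\beta_j$ are positive because $A_{jj}>0$.

The regions first spend time $D$ exchanging the vectors $\nabla f_l(0)$, and set $g_l(t)=\nabla f_l(0)$ for $t<0$. At steps $t=0,1,\dots$, region $j$ solves
$$\theta_j(t)-\frac{g_j(t)}{L_j}+\sum_{s\ge0}\sum_l(W_s)_{jl}\,g_l(t-s)=0,\qquad g_j(t)=\nabla f_j(\theta_j(t)).\tag{4}$$
This uses only information that has arrived. It is a well-posed local problem, since $\frac12\|\theta\|^2+(\beta_j-1/L_j)f_j(\theta)$ is smooth and $\min(1,\beta_jL_j)$-strongly convex.

The constant sequences $\theta_j=x^*$ and $g_j=\nabla f_j(x^*)$ also satisfy (4). Write tildes for deviations from them, and put
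$$u_k(t)=\sum_lv_{kl}\tilde g_l(t),\qquad z_k(t)=\sum_{s\ge0}\lambda_k^su_k(t-s).$$
Cocoercivity gives $\langle\tilde g_j,\tilde\theta_j-\tilde g_j/L_j\rangle\ge0$. Summing over $j$ and using (4),
$$0\ge\sum_kc_k\langle u_k(t),2\operatorname{Re}z_k(t)-u_k(t)\rangle=\sum_kc_k\big(\|z_k(t)\|^2-q^2\|z_k(t-1)\|^2\big).$$
Since $z_k(-1)=O(\|x^*\|)$, we get $z_k(t)=O(q^t\|x^*\|)$. The deviation of the terms with $s\ge1$ in (4) is a fixed real-linear function of the $z_k(t-1)$. Strong convexity of the local problem then gives $\tilde\theta_1(t)=O(q^t\|x^*\|)$. ∎

*Proof of the lower bound.* Since $P(0)\succeq0$, after decreasing $\rho$ if necessary we have a kernel and a vector $c\ne0$ with $P(i\rho)c=-\mu c$. With $q=e^{-\rho}$, define
$$x^\circ=\sum_l\sum_{s\ge-D}c_lq^sw_{l,s},\qquad b_j=\mu\sum_{s=-D}^{-1}c_jq^sw_{j,s}.$$
By (2),
$$\langle w_{j,t},x^\circ\rangle=-\mu c_jq^t\qquad(t\ge0).\tag{5}$$
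Hence $x^\circ$ is nonzero and minimizes
$$\frac\mu2\|x\|^2+\sum_j\Big(\frac12\sum_{t\ge0}\langle w_{j,t},x\rangle^2-\langle b_j,x\rangle\Big).$$
Scale $c$ so that $\|x^\circ\|=\frac12$. Keep only the terms with $t<N$, where $N>T+D$. The new minimizer $x^N$ lies in $H=\operatorname{span}\{w_{j,t}:-D\le t<N\}$, and $x^N\to x^\circ$ by strong convexity.

Let $U:H\to\mathbb R^n$ be a uniformly random linear isometry, and let $u_{j,t}=Uw_{j,t}/\sqrt{L_j}$. For fixed $j$, these vectors are orthonormal. With $m(x)=\sqrt{1+\|x\|^2}$ and $0<\delta<1$, put
$$\psi(x;u)=\tfrac12\big(|\langle u,x\rangle|-\delta m(x)\big)_+^2,$$
$$f_j(x)=\frac{L_j}{1+8N\delta}\Big(\sum_{t=0}^{N-1}\psi(x;u_{j,t})+2N\delta\|x\|^2\Big)-\langle Ub_j,x\rangle .$$
The gradient of $\psi$ is locally Lipschitz. Since $\|\nabla m\|\le1$ and $\|\nabla^2m\|\le1/m$, its Hessian is almost everywhere either zero or within $4\delta$ of $uu^\top$. So $f_j$ is convex and $L_j$-smooth.

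For fixed $N$, we have $\nabla F(Ux^N)=O(\delta)$ uniformly in $n$ and $U$. Thus $x^*=Ux^N+O(\delta)$, and $\|x^*\|\le1$ for large $N$ and small $\delta$.

Let $V_j(t)=\operatorname{span}\{w_{l,s}:-D\le s<t-d_{jl}\}$. The triangle inequality gives $V_l(s)\subseteq V_j(t)$ when $s+d_{lj}\le t$. Equation (2) gives $w_{j,s}\perp V_j(t)$ for $s\ge t$.

Run any protocol against a modified oracle, which answers query $(j,t)$ after deleting the terms $\psi(\cdot;u_{j,s})$ with $s\ge\lfloor t\rfloor$. By induction, the query point $x$ and its answer depend only on the seed and the restriction of $U$ to $V_j(\lfloor t\rfloor)$. Given these, each deleted $u_{j,s}$ is uniform on the unit sphere of a subspace of dimension at least $n-\dim H$. Chebyshev's inequality gives
$$\Pr\big(|\langle u_{j,s},x\rangle|>\delta m(x)\big)\le\frac1{\delta^2(n-\dim H)}.$$
Now fix $j$ with $c_j\ne0$. The same bound holds for the output $\hat x$ and the vector $u=u_{j,\lfloor T\rfloor+D}$.

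By a union bound, none of these events occurs with probability tending to one as $n\to\infty$. In that case the true and modified runs coincide, and
$$(1+\delta)\|\hat x-x^*\|\ge|\langle u,x^*\rangle|-2\delta .$$
Let $n\to\infty$, then $\delta\to0$, then $N\to\infty$. By (5), $e(T)\ge\mu|c_j|q^{T+D}/\sqrt{L_j}$. ∎

**Existence of the exponent.** The function $\Lambda$ is continuous and $\Lambda(0)\le0$. It tends to infinity, as one sees by taking $P_{12}=\sqrt{L_1L_2}\cos(d_{12}\omega)$ and no other coupling. By Lemma A.1, $\rho^*$ exists and is the unique root of $\Lambda=\mu$. In particular, $\Lambda(\rho)\ge\mu$ exactly when $\rho\ge\rho^*$.

Rescaling time covers rational metrics. For any real metric $d$ and any $\eta>0$, there is a rational metric between $d$ and $(1+\eta)d$: add a number in $[\epsilon,2\epsilon]$ to each distance, with $\epsilon$ small. Since $e(T)$ is monotone in $d$, the limit $\rho^*(d)$ exists for all metrics and is nonincreasing in $d$.

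## B Proof of Theorem 4.4

**Placements.** The function $r\mapsto1/\rho(r)$ is the gauge of the symmetric convex body $\{r:\sum_jL_j\sinh^2r_j\le\mu\}$, so it is a norm. An optimal placement therefore exists. It minimizes the strictly convex function $\sum_jL_j\sinh^2(\rho_Gr_j)$ over placements, so it is unique.

If $r_j>0$ at the optimum, then $r_j+r_m=d_{jm}$ for some $m\neq j$, since otherwise $r_j$ could be decreased. Then $r_j\le d_{jl}+d_{lm}-r_m\le d_{jl}+r_l$ for every $l$. Hence the optimal placement satisfies
$$|r_j-r_l|\le d_{jl}.\tag{6}$$

**Part (a).** Giselsson and Boyd (2017, Theorem 1) show that if $g$ is $\sigma$-strongly convex and $\beta$-smooth, then $2\operatorname{prox}_{g/\gamma}-I$ has Lipschitz constant at most
$$\max\Big\{\frac{\beta-\gamma}{\beta+\gamma},\frac{\gamma-\sigma}{\gamma+\sigma}\Big\}.$$
Apply this to $F_j=f_j+\frac{\mu_j}2\|\cdot\|^2$ with $\gamma=\gamma_j$. By (1), the constant is $e^{-2\rho(r)r_j}=e^{-\rho\tau_j}$, where $\tau_j=(p+1)h_j$.

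The iteration has the fixed point $\Theta=x^*$, $b_j=x^*-\nabla F_j(x^*)/\gamma_j$. Tildes denote deviations from it, and the initial deviations are $O(\|x^*\|)$. Put $b_j(s)=b_{j,k}$ on $I_{j,k}=[kh_j,(k+1)h_j)$. Since $\Theta(s)$ is the $\gamma$-weighted mean of the $b_j(s)$,
$$\sum_j\gamma_j\|2\tilde\Theta(s)-\tilde b_j(s)\|^2=\sum_j\gamma_j\|\tilde b_j(s)\|^2 .\tag{7}$$
The contraction bound and Jensen's inequality give
$$\int_{I_{j,k+p+1}}e^{2\rho s}\|\tilde b_j\|^2ds\le\int_{I_{j,k}}e^{2\rho s}\|2\tilde\Theta-\tilde b_j\|^2ds .$$
Multiply by $\gamma_j$ and sum over all intervals $I_{j,k}\subseteq[0,t]$. The shifted intervals, together with $[0,\tau_j)$, cover $[0,t+2r_j]$. Using (7), we obtain
$$\sum_j\gamma_j\int_t^{t+2r_j}e^{2\rho s}\|\tilde b_j\|^2ds\le\sum_j\gamma_j\int_0^{\tau_j}e^{2\rho s}\|\tilde b_j\|^2ds=O(\|x^*\|^2).$$
Since $\Gamma\|\tilde\Theta\|^2\le\sum_j\gamma_j\|\tilde b_j\|^2$, the output has error $O(e^{-\rho t}\|x^*\|)$. Starting up and delivering the output add a constant time. ∎

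Part (b) uses the following lemma. Let $\varphi$ be a 1-Lipschitz map from a subset $\mathcal J$ of the regions into a finite weighted tree. Define
$$S_\varphi(\rho)=\min_o\sum_{j\in\mathcal J}L_j\sinh^2\big(\rho\operatorname{dist}(o,\varphi(j))\big),$$
where $o$ ranges over all points of the tree, including the interiors of edges. This function is continuous, and $S_\varphi(s\rho)\ge s^2S_\varphi(\rho)$ for $s\ge1$.

**Lemma B.1.** If $S_\varphi(\rho)\ge\mu$, then $\rho^*\le\rho$. Consequently $S_\varphi(\rho^*)\le\mu$.

*Proof.* Subdivide the tree so that every $\varphi(j)$ is a vertex. Suppose first that $d$ and all edge lengths are integers. Let $o$ be a minimizer, and let $r_j=\operatorname{dist}(o,\varphi(j))$.

Group the regions by the direction in which they lie from $o$, and give region $j$ the weight $\frac12L_j\sinh(2\rho r_j)$. No direction holds more than half the weight, since otherwise moving $o$ that way would decrease the sum. The weights of the directions are therefore the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $\nu_j$, equal within each direction, with
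$$\sum_jL_j\sinh(2\rho r_j)\,\nu_j=0.$$
Regions with $r_j=0$ receive any unit vector. Define the Gram matrix
$$P_{jl}(\omega)=\sqrt{L_jL_l}\,\big[\sin\omega r_j\sin\omega r_l+\langle\nu_j,\nu_l\rangle\cos\omega r_j\cos\omega r_l\big].\tag{8}$$
The bracket equals
$$\frac{\langle\nu_j,\nu_l\rangle+1}2\cos\omega(r_j-r_l)+\frac{\langle\nu_j,\nu_l\rangle-1}2\cos\omega(r_j+r_l).\tag{9}$$

Within one direction the second term vanishes, and $|r_j-r_l|$ is an integer at most $d_{jl}$. For all other pairs, $r_j+r_l$ is an integer at most $d_{jl}$. For those pairs, either $o$ is a vertex and $r_j-r_l$ is also an integer, or $o$ is inside an edge and $\nu_j=-\nu_l$ removes the first term. Hence $P$, extended diagonally outside $\mathcal J$, is a kernel.

The vector $c_j=\sqrt{L_j}\sinh\rho r_j$, extended by zero, satisfies $P(i\rho)c=-S_\varphi(\rho)c$. Lemma A.1 gives $\rho^*\le\rho$.

In general, take a rational metric between $(1-\eta)d$ and $d$. Shrink each tree edge to a rational length, by a factor in $[1-2\eta,1-\eta]$. The case just proved gives $\rho^*(d)\le\rho/(1-2\eta)$, and we let $\eta\to0$. The last assertion follows from continuity of $S_\varphi$. ∎

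**Part (b).** In a hierarchy, the distances from any point $o$ to the regions form a placement for $d$. So the inclusion $\varphi$ of the regions into the tree has $S_\varphi(\rho_G(d))\ge\mu$. Lemma B.1, applied to $d'$, gives $\rho^*(d')\le\rho_G(d)$. The star with the optimal legs $r$ attains this value, by part (a) with $p\to\infty$. In particular, $\rho_G(d)\le\rho^*(d)$. ∎

## C Proof of Theorem 4.5

Let $r$ be the optimal placement and let $\rho=\rho_G$.

**Sufficiency.** Build a star with one leg for each component of the shortcut graph. Map region $j$ to the point at distance $r_j$ on its component's leg. This map $\varphi$ is 1-Lipschitz: within a component use (6), and between components $r_j+r_l=d_{jl}$.

Along the leg of $\mathcal C$, the sum defining $S_\varphi(\rho)$ is convex. Its outward derivative at the center is $2\rho\big(\Gamma-2\sum_{j\in\mathcal C}\gamma_j\big)\ge0$. So the center is a minimizer and $S_\varphi(\rho)=\mu$. Lemma B.1 gives $\rho^*\le\rho$.

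**Necessity.** Suppose that $\rho^*=\rho$. We show that extremal kernels must converge to the form (8).

For small $\eta>0$, choose a rational metric $d^\eta$ with $d\le d^\eta\le d+\eta$, and rational numbers $r_j^\eta\in[r_j+\eta,r_j+2\eta]$. Choose a time unit $h$ that divides all of them. Since $\rho^*(d^\eta)\le\rho$, Appendix A provides a kernel $P^\eta$ for $d^\eta$, with frequencies in $h\mathbb Z$, and a unit vector $c$ such that
$$c^\top P^\eta(i\rho)c\le-\mu .$$
Conjugating by a diagonal sign matrix, we may take $c\ge0$.

*Step 1: factor the kernel through the GPS.* Take the vectors (2), now indexed by $h\mathbb Z$. Time shifts act on their closed span by isometries. Let $V(t)$ be the closed span of $\{w_{j,s}:s+r^\eta_j\le t\}$. The spaces $V(t)\ominus V(t-h)$ are mutually orthogonal shifts of one space of dimension at most $M$, which we identify with a subspace of $\mathbb R^M$.

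The vector $w_{j,0}$ lies in $V(r^\eta_j)$. It is orthogonal to $V(-r^\eta_j-h)$, because $r^\eta_j+r^\eta_l\ge d^\eta_{jl}$. It therefore has components $u_j[k]\in\mathbb R^M$ only at times $|k|\le r^\eta_j$. With the bilinear dot product,
$$P^\eta_{jl}(\omega)=\hat u_j(-\omega)\cdot\hat u_l(\omega),\qquad \hat u_j(\omega)=\sum_ku_j[k]e^{i\omega k}.$$
Put $X_j=\sum_k\cosh(\rho k)u_j[k]$ and $Y_j=\sum_k\sinh(\rho k)u_j[k]$. Evaluating at $\omega=i\rho$ gives
$$\|X_j\|^2-\|Y_j\|^2=L_j,\qquad\Big\|\sum_jc_jX_j\Big\|^2-\Big\|\sum_jc_jY_j\Big\|^2\le-\mu.\tag{10}$$

*Step 2: an exact formula for the slack.* Fix $j$ and write $a=r_j^\eta$. Let
$$G(k,k')=\sinh\big(\rho(a-\max(k,k'))\big)\,\sinh\big(\rho(a+\min(k,k'))\big).$$
Then
$$G(k,k')+\sinh\rho k\,\sinh\rho k'=\tfrac12\big[\cosh\rho(2a-|k-k'|)-\cosh\rho(k-k')\big],$$
which depends only on $k-k'$. Because $P^\eta_{jj}$ is constant, the sum $\sum_k\langle u_j[k],u_j[k+s]\rangle$ equals $L_j$ for $s=0$ and vanishes otherwise. It follows that
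$$\varepsilon_j:=L_j\sinh^2\rho a-\|Y_j\|^2=\sum_{k,k'}G(k,k')\langle u_j[k],u_j[k']\rangle .$$
The function $G/(\rho\sinh2\rho a)$ is the Dirichlet Green function of $-\partial^2+\rho^2$ on $[-a,a]$. It is thus the reproducing kernel of $H_0^1[-a,a]$ with squared norm $\int(|\phi'|^2+\rho^2|\phi|^2)$. Hence $\varepsilon_j\ge0$. By Cauchy–Schwarz, every smooth $\phi$ with $\phi(\pm a)=0$ satisfies
$$\Big\|\sum_k\phi(k)u_j[k]\Big\|^2\le\frac{\varepsilon_j}{\rho\sinh2\rho a}\int_{-a}^a\big(|\phi'|^2+\rho^2|\phi|^2\big).\tag{11}$$

*Step 3: the slack vanishes.* By (10) and Cauchy–Schwarz,
$$\mu+\Big\|\sum_jc_jX_j\Big\|^2\le\Big\|\sum_jc_jY_j\Big\|^2\le\sum_j\|Y_j\|^2=\sum_jL_j\sinh^2\rho r_j^\eta-\sum_j\varepsilon_j .$$
The first sum on the right tends to $\mu$ as $\eta\to0$. So every $\varepsilon_j\to0$. Pass to a subsequence along which the bounded vectors $c$, $X_j$ and $Y_j$ converge, and keep the same names for their limits.

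In the limit, equality holds throughout and $\sum_jc_jX_j=0$. Equality in Cauchy–Schwarz gives $Y_j=c_j\sqrt\mu\,\xi$ for a single unit vector $\xi$. Together with (10), this yields
$$c_j=\sqrt{L_j/\mu}\,\sinh\rho r_j,\qquad Y_j=\sqrt{L_j}\sinh(\rho r_j)\,\xi,\qquad X_j=\sqrt{L_j}\cosh(\rho r_j)\,\nu_j,$$
for some unit vectors $\nu_j$. Therefore
$$\sum_j\gamma_j\nu_j=0.\tag{12}$$

*Step 4: shortcuts force agreement.* For $r_j>0$ and real $\omega$, apply (11) to
$$\phi(k)=e^{i\omega k}-\cos\omega a\,\frac{\cosh\rho k}{\cosh\rho a}-i\sin\omega a\,\frac{\sinh\rho k}{\sinh\rho a}.$$
Since $\varepsilon_j\to0$, we obtain
$$\hat u_j(\omega)\to\sqrt{L_j}\,\big(\cos(\omega r_j)\,\nu_j+i\sin(\omega r_j)\,\xi\big).$$
Let $\{j,l\}$ be a shortcut. By (6), both $r_j$ and $r_l$ are positive. Taking real parts shows that $P^\eta_{jl}$ converges pointwise to the expression (8).

Since $|P_{jl}^\eta|\le\sqrt{L_jL_l}$, the convergence also holds for tempered distributions. The limit therefore has no frequency larger than $d_{jl}$. But $r_j+r_l>d_{jl}$, so the second coefficient in (9) must vanish. That is, $\nu_j=\nu_l$.

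Thus $\nu_j$ is constant on each component of the shortcut graph. By (12) and the triangle inequality, no component outweighs all the others together. ∎

## D Proof of Theorem 4.6

If $d$ is a tree metric, its tree is a hierarchy, and Theorem 4.4(b) gives $\rho^*=\rho_G$.

For the converse, we use the four-point theorem (Buneman, 1974). A finite metric embeds in a tree if and only if, for every four points, the largest of the three sums of opposite distances is attained at least twice. So if $d$ is not a tree metric, we can label four regions so that
$$2s:=d_{12}+d_{34}>\max(d_{13}+d_{24},\ d_{14}+d_{23}).$$
Choose $a$ and $b$ with
$$d_{13}-s<a+b<s-d_{24},\qquad d_{14}-s<a-b<s-d_{23},$$
and set $r_{1,2}=d_{12}/2\pm a$ and $r_{3,4}=d_{34}/2\pm b$.

Then $r_1+r_2=d_{12}$ and $r_3+r_4=d_{34}$, while the other four pairs satisfy $r_j+r_l>d_{jl}$. Each $r_j$ is positive. For example, $2r_1+d_{34}>d_{13}+d_{14}\ge d_{34}$.

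Take $L_j=2/\sinh2r_j$ for $j\le4$ and $\mu=\sum_{j\le4}L_j\sinh^2r_j$. For these four regions, $\rho(r)=1$ and every $\gamma_j=1$. By convexity, any placement $r'$ satisfies
$$\sum_{j\le4}L_j\sinh^2r'_j\ge\mu+2\sum_{j\le4}(r'_j-r_j)\ge\mu .$$
So $r$ is optimal. Its shortcut graph is connected, and Theorem 4.5 gives $\rho^*>\rho_G$ when $M=4$.

If $M>4$, give the other regions smoothness $\eta$ and let $\eta\to0$. Extending $r$ by the value $\max d_{jl}$ shows that $\rho_G\to1$. Optimal placements are bounded by $\max d_{jl}$, and their first four coordinates tend to $r$ by uniqueness. For small $\eta$, regions 1 to 4 therefore remain connected by shortcuts and hold almost all the weight. Theorem 4.5 again gives $\rho^*>\rho_G$. ∎

## E Proof of Theorem 4.7

**At most four regions.** Every metric on two or three points is a tree metric, so $\Pi(2)=\Pi(3)=1$.

Let $M=4$, let $r$ be optimal, and let $\rho=\rho_G$. The Karush–Kuhn–Tucker conditions give symmetric multipliers $\lambda_{jl}\ge0$, supported on pairs with $r_j+r_l=d_{jl}$, such that $\gamma_j=\sum_l\lambda_{jl}$. The constraint $r_j\ge0$ has multiplier zero, because $r_j=0$ implies $\gamma_j=0$.

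Split $\lambda$ into two parts: the pairs containing region 4, and the pairs within $\{1,2,3\}$. This splits each weight as $\gamma_j=\gamma'_j+\gamma''_j$. Omit any region with $\gamma_j=0$, and split $L_j=L'_j+L''_j$ in the same proportions. Then
$$\sum_jL'_j\sinh^2\rho r_j+\sum_jL''_j\sinh^2\rho r_j=\mu .$$
Choose a part whose sum is at least $\mu/2$. Its supporting pairs either share a common region or form a triangle. Map the regions involved into a star, with region $j$ at distance $r_j$ from the center:

- If the pairs share a region, put that region on one leg and its partners on a second leg.
- If they form a triangle, use three legs.

The map $\varphi$ is 1-Lipschitz, by (6) and because pairs on different legs have $r_j+r_l=d_{jl}$. No leg holds more than half of the chosen part's weight. As in Appendix C, the center minimizes the sum formed with that part's smoothness constants.

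These constants are at most $L_j$, so $S_\varphi(\rho)\ge\mu/2$. Hence $S_\varphi(\sqrt2\rho)\ge\mu$, and Lemma B.1 gives $\rho^*\le\sqrt2\,\rho_G$. The matching example appears at the end of this appendix.

**Networks routed through $k$ servers.** Let $z(j)$ be a server nearest to region $j$. Put $a_j=d_{j,z(j)}$ and $\bar d_{jl}=d_{z(j),z(l)}$. For $j\ne l$,
$$a_j+a_l\le d_{jl},\qquad\bar d_{jl}\le2d_{jl},\qquad d_{jl}\le a_j+a_l+\bar d_{jl}.\tag{13}$$
Write $\|r\|_\bullet=1/\rho(r)$ for the norm from Appendix B. Apply Lemma B.1 to the map sending each region $j$ to the tip of its own leg of length $a_j$ in a star. This gives $r'\ge0$ with
$$r'_j+r'_l\ge a_j+a_l,\qquad\|r'\|_\bullet\le1/\rho^* .$$

We use Bourgain's theorem in the following form (Bourgain, 1985; Linial et al., 1995). Every $k$-point metric space has a random 1-Lipschitz real function $\chi$ with $\mathbb E|\chi(z)-\chi(z')|\ge d_{zz'}/B$ for all pairs, where $B=O(\log k)$. Apply it to the servers. By (13), $\varphi_j=\chi(z(j))/2$ is a 1-Lipschitz map of the regions into the line.

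Let $L=\sum_jL_j$ and $\pi_j=L_j/L$. Minimizing explicitly over the line gives
$$\Big(1+\frac{2S_\varphi(\rho)}L\Big)^2=\Big(\min_o\sum_j\pi_j\cosh2\rho(\varphi_j-o)\Big)^2=\sum_{j,l}\pi_j\pi_l\cosh2\rho(\varphi_j-\varphi_l).$$
Set $\rho=\rho^*$, use $S_\varphi(\rho^*)\le\mu$, and take expectations. Jensen's inequality and $\cosh2x\ge\cosh^2x$ give
$$\Big(1+\frac{2\mu}L\Big)^2\ge\sum_{j,l}\pi_j\pi_l\cosh\frac{\rho^*\bar d_{jl}}B\ge\Big(\sum_{j,l}\pi_j\pi_l\cosh\frac{\rho^*\bar d_{jl}}{2B}\Big)^2 .$$
Hence some $l$ satisfies $\sum_jL_j\sinh^2\big(\rho^*\bar d_{jl}/(4B)\big)\le\mu$. The vector $r''_j=\bar d_{jl}$ therefore has $\|r''\|_\bullet\le4B/\rho^*$. By (13), $r'+r''$ is a placement, so
$$\rho^*/\rho_G\le1+4B.$$
This proves (b) and the upper bound in (c).

For great-circle distances on the unit sphere in $\mathbb R^3$, put a server at every region and let $\chi$ be the projection on a uniformly random direction. The expected difference is half the chord length, so the same argument applies with $B=\pi$.

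**Matching examples.** Take a connected regular graph on $M$ vertices, with unit latencies and $L_j=1$. Let its normalized adjacency matrix $\mathcal A$ have orthonormal eigenvectors $v_k$ and eigenvalues $1=y_1>y_2\ge\dots\ge y_M\ge-1$. Put $g=1-y_2$ and $y_0=\cosh\rho$.

For a kernel $P$ and a unit vector $c$, define $Q(\cos\omega)=\operatorname{diag}(c)P(\omega)\operatorname{diag}(c)$. Then $\operatorname{tr}Q=1$. The polynomial $(Q_{jl}(y_0)-Q_{jl}(y))/(y_0-y)$ has degree less than $d_{jl}$, and $(\mathcal A^s)_{jl}=0$ for $s<d_{jl}$. Therefore
$$\sum_{k\ge1}\frac{v_k^\top Q(y_0)v_k}{y_0-y_k}=\sum_{k\ge1}\frac{v_k^\top Q(y_k)v_k}{y_0-y_k}\ge0 .$$
Isolate the term $k=1$, for which $v_1=\mathbf 1/\sqrt M$. As $\rho\to0$,
$$\frac{-c^\top P(i\rho)c}{M(y_0-1)}\le\sum_{k\ge2}\frac{v_k^\top Q(y_0)v_k}{y_0-y_k}\le\frac1g+o(1).$$
The last step uses $Q(1)\succeq0$, and it is uniform in $P$ and $c$ by compactness. So $\Lambda(\rho)\le(1+o(1))M\rho^2/(2g)$. Lemma A.1 then gives $\rho^*\ge(1-o(1))\sqrt{2g\mu/M}$ as $\mu\to0$.

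On the other hand, (1) gives $\rho(r)^2\le\mu/\sum_jr_j^2$. Thus
$$\liminf_{\mu\to0}\frac{\rho^*}{\rho_G}\ge\Big(\frac{2g}M\min_r\sum_jr_j^2\Big)^{1/2}.$$

On the four-cycle, $g=1$, and the two opposite pairs force $\sum_jr_j^2\ge4$. Hence $\Pi(4)\ge\sqrt2$, which completes (a).

For all large $M$, there are 4-regular graphs with $g$ bounded below by a positive constant. Bounded degree forces most distances to be $\Omega(\log M)$, so every placement has
$$\sum_jr_j^2\ge\frac1{4M}\sum_{j,l}d_{jl}^2=\Omega(M\log^2M).$$
Hence $\Pi(M)=\Omega(\log M)$, which completes (c). ∎
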